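# A Square-Root Threshold for Scaled VIP Algorithms with Misestimated Interest Suppression on Fixed Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

The scaled Virtual Interest Packet (VIP) algorithm for Named Data Networking accounts for interest suppression by dividing a neighbor's count by a factor $\theta$. It is known to be throughput optimal when traffic is thinned at each hop by that same factor. We determine how far this guarantee extends when traffic is thinned by a different factor $\vartheta$. We consider fixed routes with fan-in at most $\Delta$, static cache placement, and general convex constraints on link rates. If $\theta=\vartheta$ or $\min(\theta,\vartheta)\ge\sqrt\Delta$, the algorithm is throughput optimal on every such network. In every other case it is unstable on some such network at arbitrarily low load, and the load it can guarantee decays exponentially with route length. For wireline link constraints and unrestricted fan-in, we show that every $\theta>1$ can cause instability at arbitrarily low load when no suppression takes place.

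**Keywords:** named data networking, interest suppression, backpressure, throughput optimality, instability

## 1. Introduction

A router in Named Data Networking (NDN) need not forward an Interest Packet for content that it has already requested. Request traffic therefore thins out on its way to the content source. The VIP framework [2] controls an NDN network by running backpressure on counters that record demand. Lai, Qiu, Bian, Cui and Yeh [1] bring suppression into this framework. They divide the VIPs entering a node by a design parameter $\theta$, give link $(a,b)$ the weight $V_a-V_b/\theta$, and prove throughput optimality in the resulting virtual plane.

In that theorem, $\theta$ describes the traffic as well as the controller. A guarantee for actual traffic must separate these roles, because the designer does not choose how much suppression occurs. It may be very little: in the settings evaluated in [4], fewer than 5% of Interests are aggregated on average. Two difficulties arise once the traffic is thinned by a factor $\vartheta\ne\theta$. First, the algorithm no longer minimizes the quadratic drift bound used in [1]. Second, on fixed routes it cannot choose a wrong path, so any loss of throughput must come from scheduling alone.

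We keep the linear thinning model of [1], fix the routes and the cache placement, and obtain three results.

1. If both factors are at least the square root of the fan-in, the algorithm remains throughput optimal, however far apart they are (Theorem 1).
2. Under general convex rate constraints, this threshold is exact. Below it, any mismatch drives the guaranteed load to zero exponentially in the route length (Theorem 2).
3. The failure also occurs under the wireline constraints of [1]. With no suppression and unrestricted fan-in, every uniform $\theta>1$ is unstable on some network at arbitrarily low load (Theorem 3).

Throughput proofs for backpressure [5], maximum pressure [6] and the VIP algorithms [1, 2, 3] use weights matched to the true flow equations. The closest work on unmatched weights concerns MaxWeight, which ignores the next queue and corresponds to $\theta=\infty$, $\vartheta=1$. Andrews and Zhang [7] gave an unstable fluid variant. Bramson, D'Auria and Walton [8] proved that MaxWeight is throughput optimal on tandems and can be unstable, at loads above one half, when routes merge.

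Theorem 1 adapts the Lyapunov function of [8]. Our unstable networks build on the blocking mechanism of Lu and Kumar [9] and Rybko and Stolyar [10]. Instability at low load is known for FIFO networks [11]. We pass between fluid and stochastic models by the methods of Dai [12] and Meyn [13]. To our knowledge, the threshold and the low-load instability of scaled backpressure are new.

## 2. Network Model

Each node has one next hop for each data object. Routes are loop-free and end at a node with a permanent copy of the object, where requests leave the network. There is one queue $j$ for each remaining node–object pair. Write $j^+$ for the next queue on its route, if there is one, and $i\to j$ if $i^+=j$.

The *fan-in* $\Delta_j$ is the number of queues $i\to j$. Let $d_j$ be the number of queues after $j$ on its route. The *depth* of the network is $\max_j d_j$.

In each slot, the vector of transmission rates must lie in a *rate set* $\mathcal S$. This is a compact convex subset of the nonnegative orthant, with nonempty interior, that is closed under decreasing coordinates. The network is *wireline* if, as in [1], the only constraints bound the total rate of the objects on each link. General rate sets also allow interference between links.

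The request counts $A_j(t)$ are bounded, independent across queues, and i.i.d. over slots, with means $\lambda_j$.

## 3. VIP Framework with Misestimated Scaling

Queue $j$ has a true factor $\vartheta_j\in[1,\infty)$ and an assumed factor $\theta_j\in[1,\infty)$. Put $g_j=1/\vartheta_j$ and $\gamma_j=1/\theta_j$. The factors are *uniform* if they do not depend on $j$.

Counts are real numbers and start at $V(1)=0$. Given rates $\mu(t)\in\mathcal S$, queue $j$ transmits $F_j(t)=\min(V_j(t),\mu_j(t))$, and

$$V_j(t+1)=V_j(t)-F_j(t)+g_j\Big(A_j(t)+\sum_{i\to j}F_i(t)\Big).$$

Define the invertible matrices $B$ and $\hat B$ by

$$(Bx)_j=x_j-g_j\sum_{i\to j}x_i,\qquad (\hat Bx)_j=x_j-\gamma_j\sum_{i\to j}x_i .$$

The nominal flow $f$ solves $(Bf)_j=g_j\lambda_j$. The *load* is $\rho=\min\{r\ge0:f\in r\mathcal S\}$. For wireline networks, $\rho\le1$ is the stability region of [1] for these routes and the true factors.

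We call the network *stable* if

$$\limsup_{t\to\infty}\frac1t\sum_{\tau\le t}\mathbb E\|V(\tau)\|<\infty .$$

We call it *unstable* if, with positive probability, $\liminf_t t^{-2}\sum_{\tau\le t}\|V(\tau)\|>0$. On that event the time-average backlog grows linearly. An algorithm is *throughput optimal* if the network is stable whenever $\rho<1$.

## 4. Throughput Optimality under Misestimation

**Algorithm 1 (Scaled Forwarding [1]).** In each slot, compute

$$W_j=V_j-V_{j^+}/\theta_{j^+},$$

with $W_j=V_j$ at the end of a route. Thus $W=\hat B^{\mathsf T}V$. Choose $\mu\in\mathcal S$ to maximize $\langle W,\mu\rangle$, breaking ties by any rule that does not look into the future.

On a wireline network, each link serves an object of largest positive weight. The case analyzed in [1] is $\theta_j=\vartheta_j$. Our first result removes this requirement when both factors are large enough.

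**Theorem 1 (Throughput Optimality).** *On fixed routes, Algorithm 1 is throughput optimal for every rate set if either of the following holds.*

*(a) The factors are uniform, every fan-in is at most $\Delta$, and $\min(\theta,\vartheta)\ge\sqrt\Delta$.*

*(b) Every queue satisfies $\min(\theta_j,\vartheta_j)\ge\sqrt{4\Delta_j/3}$.*

*Proof.* See Appendix B. ∎

A node that forwards everything has factor $1$. A node that collapses $\Delta$ identical streams into one has factor $\Delta$. The threshold in (a) is the geometric mean of these two values. On routes that never merge, any pair of uniform factors is safe.

## 5. Limits of Throughput Optimality

Fix uniform factors, and put $\underline\theta=\min(\theta,\vartheta)$ and $\bar\theta=\max(\theta,\vartheta)$. For integers $\Delta,H\ge1$, consider all networks with fan-in at most $\Delta$ and depth at most $H$, with all rate sets. Let $\rho^*_H$ be the largest number in $[0,1]$ such that Algorithm 1 is stable on all of them whenever $\rho<\rho^*_H$.

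**Theorem 2 (Guaranteed Load).** *We have*

$$\big(\underline\theta/\bar\theta\big)^H\le\rho^*_H\le2000\,\eta_H,\qquad\text{where}\quad \eta_H=\Big(\frac{\underline\theta^2}{\Delta}\Big)^{H}\sum_{l=0}^{H}\Big(\frac{\Delta}{\theta\vartheta}\Big)^{l}.$$

*If $\eta_H\le1/2000$, some network in this class is unstable at a load below $500\,\eta_H$.*

*Proof.* See Appendix C. ∎

The terms of $\eta_H$ form a geometric sequence from $(\underline\theta^2/\Delta)^H$ to $(\underline\theta/\bar\theta)^H$. Theorems 1 and 2 therefore give the following dichotomy.

**Corollary (Square-Root Threshold).** *For uniform factors, fixed routes and general rate sets, $\rho^*_H=1$ for all $H$ if $\theta=\vartheta$ or $\min(\theta,\vartheta)\ge\sqrt\Delta$. Otherwise $\rho^*_H=e^{-\Theta(H)}$.*

If $\theta\vartheta<\Delta$, then $\eta_H\le(\underline\theta/\bar\theta)^H/(1-\theta\vartheta/\Delta)$. The two bounds then agree up to a factor independent of $H$. For example, $\theta=1.1$, $\vartheta=1$ and $\Delta=2$ give $\rho^*_H=\Theta(1.1^{-H})$. The bounds are symmetric in the two factors, so they also apply to the unscaled weights of [2] when the traffic is thinned.

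The networks in Theorem 2 use interference between links. The next result needs only link capacities. It concerns the uniform choice of $\theta$ tested in [1].

**Theorem 3 (Wireline Instability).** *Let $\vartheta=1$ and $\theta>1$ be uniform. For every $\rho_0>0$, there is a wireline network with fixed loop-free routes on which Algorithm 1 is unstable at a load below $\rho_0$. Its depth and fan-in depend on $\theta$ and $\rho_0$.*

*Proof.* See Appendix D. ∎

In both constructions, objects take turns. An object releases its accumulated requests in a burst, and the burst holds the shared resources while the others wait. The total service rate stays bounded by a constant, although the network could serve many objects at once.

## 6. Conclusion

On fixed routes with uniform factors and general rate sets, the guarantee of [1] survives a wrong scaling factor exactly when both factors reach the square root of the fan-in. Below that threshold, no positive load is guaranteed independently of depth. For wireline networks we proved the sufficient condition, and low-load instability when $\vartheta=1<\theta$ and fan-in is unrestricted. The exact wireline threshold remains open. Theorem 1 does not cover dynamic caching or multipath forwarding.

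## Appendix A: Fluid Paths and Traps

Put $\sigma(W)=\max_{\mu\in\mathcal S}\langle W,\mu\rangle$. A *fluid path* is a Lipschitz function $V(t)\ge0$ such that, almost everywhere,

$$\dot V=B(f-\mu),\qquad \mu\in\mathcal S,\qquad \langle W,\mu\rangle=\sigma(W).$$

All statements about derivatives and rates below hold almost everywhere. Note that $W_j<0$ forces $\mu_j=0$.

**Lemma 1.** *Let $R\to\infty$ along a sequence of trajectories, each observed from a slot $t_0$ with $\|V(t_0)\|=O(R)$. Suppose the partial sums of $A-\lambda$ over the next $TR$ slots are uniformly $o(R)$. Then a subsequence of $V(t_0+\lfloor Rt\rfloor)/R$ converges uniformly on $[0,T]$ to a fluid path. Likewise, fluid paths with bounded initial states have a subsequence converging uniformly to a fluid path.*

*Proof.* The rescaled cumulative transmissions are uniformly Lipschitz. Along a subsequence, the rescaled counts converge uniformly and $F$ converges weakly to some $\mu$. By convexity, $\mu\in\mathcal S$, and the limit satisfies $\dot V=B(f-\mu)$.

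A queue transmits less than its allocation only if its count is below the largest possible rate. Its weight is then bounded above by that rate, so $\langle W,F\rangle\ge\sigma(W)-O(1)$. In the limit, $\int\langle W,\mu\rangle\ge\int\sigma(W)$, and hence $\mu$ is a maximizer. The same argument proves the last assertion. ∎

**Lemma 2.** *If all fluid paths with $\|V(0)\|\le1$ are zero at a common time $T>0$, the network is stable.*

*Proof.* Put $t_0=1$, $R_m=1+\|V(t_m)\|$ and $t_{m+1}=t_m+\lceil TR_m\rceil$. The ratio $R_{m+1}/R_m$ is bounded. By Lemma 1 and the law of large numbers, it tends to zero in probability as $R_m\to\infty$, uniformly over the past. Hence $\mathbb ER_{m+1}^2\le\frac12\mathbb ER_m^2+O(1)$, and $\mathbb ER_m^2$ is bounded.

The sum of $\|V\|$ over block $m$ is $O(R_m^2)$, and the first $t$ blocks cover the first $t$ slots. ∎

Let $E$ be a closed convex cone of states. A *trap on $E$* is a nonempty compact set $\mathcal T\subset E\setminus\{0\}$ with the following property, for some $T$. Every fluid path on $[0,T]$ that lies in $E$ and starts in $\mathcal T$ meets $s\cdot\operatorname{int}\mathcal T$ for some $s>1$. Interiors are relative to $E$.

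**Lemma 3.** *If there is a trap on the nonnegative orthant, the network is unstable for some bounded integer-valued arrivals with means arbitrarily close to $\lambda$.*

*Proof.* There is a $\delta>0$ with the following property. Suppose $R\ge1/\delta$, $V(t)\in R\mathcal T$, and the partial sums of $A-\lambda$ over the next $TR$ slots have norm at most $\delta R$. Then, within those slots, $V$ visits $R'\mathcal T$ for some $R'\ge(1+\delta)R$. Otherwise, letting $\delta\to0$ in Lemma 1 would give a fluid path that violates the definition of a trap.

Start from $V(2)\in R_0\mathcal T$ and iterate. This gives slots $t_m$ and scales $R_m$ with

$$V(t_m)\in R_m\mathcal T,\qquad R_{m+1}\ge(1+\delta)R_m,\qquad t_{m+1}\le t_m+TR_m\le C_1R_m,$$

where $C_1$ depends only on $T$ and $\delta$. The iteration never stops if

$$\Big\|\sum_{\tau=2}^{t-1}(A(\tau)-\lambda)\Big\|\le\frac{\delta\,(t+R_0)}{2C_1+2}\qquad\text{for all }t.\tag{1}$$

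Let $A_j$ be Poisson with mean slightly above $\lambda_j$, truncated at a high level. The variances are bounded independently of that level. By the Hájek–Rényi inequality, (1) has probability at least $1/2$ for all large $R_0$.

Lemma 1, applied with constant arrivals, shows that fluid paths exist from every state. So $\mathcal T$ has an interior point. For large $R_0$, the set $R_0\mathcal T$ therefore contains a point $(g_jA^0_j)_j$ with nonnegative integers $A^0_j$. Choose the truncation level above all $A_j^0$. Then $A(1)=A^0$ and (1) hold together with positive probability.

On this event, for each $t\ge2$, the last $t_m\le t$ has $\|V(t_m)\|=\Omega(t)$. Counts change by a bounded amount per slot, so $\sum_{\tau\le2t}\|V(\tau)\|=\Omega(t^2)$. ∎

**Lemma 4.** *Let $\nu:E\to[0,\infty)$ be continuous, positively homogeneous, and nonincreasing along fluid paths in $E$. Suppose $E_0=\{\nu=0\}$ is convex. If there is a trap on $E_0$, there is one on $E$.*

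*Proof.* Let $\mathcal T_0$ be the trap, and let $\Pi$ be the nearest-point map onto $E_0$. Put

$$\mathcal T_\delta=\{V\in E:\ \Pi V\in\mathcal T_0,\ \|V-\Pi V\|\le1,\ \nu(V)\le\delta\}.$$

Suppose that for every $\delta>0$ some path $V^\delta$ from $\mathcal T_\delta$ violates the trap property, with the same $T$ as for $\mathcal T_0$. As $\delta\to0$, a subsequence converges to a fluid path in $E_0$ that starts in $\mathcal T_0$. At some time $t$ this path is in $s\cdot\operatorname{int}\mathcal T_0$, with $s>1$.

For small $\delta$, the point $V^\delta(t)/s$ satisfies all three conditions strictly. The last is strict because $\nu(V^\delta(t)/s)\le\delta/s$. This is a contradiction. ∎

## Appendix B: Proof of Theorem 1

Queues with $f_j=0$ stay empty, so we delete them. Since $\rho<1$, the set $\mathcal S$ then contains a ball of some radius $\epsilon>0$ around $f$. Put

$$h(W)=\sigma(W)-\langle W,f\rangle\ge\epsilon\|W\| .$$

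On a fluid path, $\mu-f$ is a subgradient of $h$ at $W$. Applying the subgradient inequality on both sides of a point of differentiability gives

$$\frac{d}{dt}h(W)=\langle\mu-f,\dot W\rangle=-q(\mu-f),\qquad q(x)=\langle\hat Bx,Bx\rangle .$$

If $W\ne0$, then $\|\mu-f\|\ge\epsilon$, because $\langle W,\mu-f\rangle=h(W)$. By Lemma 2, it suffices to show that $q$ is positive definite.

In case (a), replace each $\Delta_j$ by $\Delta$. Put $a_j=\gamma_j\sqrt{\Delta_j}$, $b_j=g_j\sqrt{\Delta_j}$ and $\zeta_j=\Delta_j^{-1/2}\sum_{i\to j}x_i$, with $\zeta_j=0$ if no queue feeds $j$. Then

$$q(x)=\sum_j(x_j-a_j\zeta_j)(x_j-b_j\zeta_j).$$

Each queue feeds at most one other, so Cauchy–Schwarz gives $\sum_j\zeta_j^2\le\sum_jx_j^2$.

In case (a), the numbers $a,b\le1$ do not depend on $j$. Since $a+b\le1+ab$,

$$(x-a\zeta)(x-b\zeta)\ge\tfrac{1-ab}{2}(x^2-\zeta^2)+\tfrac12(|x|-|\zeta|)^2 .$$

In case (b), $a^2-ab+b^2\le\max(a,b)^2\le\frac34$ at each queue. Hence

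$$(x-a\zeta)(x-b\zeta)\ge\tfrac14(x^2-\zeta^2)+\tfrac34\big(x-\tfrac23(a+b)\zeta\big)^2 .$$

In either case, summing over $j$ gives $q(x)\ge0$. If $q(x)=0$, all the final squares vanish, so $\zeta_j=0$ implies $x_j=0$. Induction along the routes then gives $x=0$. ∎

## Appendix C: Proof of Theorem 2

### C.1 The lower bound

Put $\omega_j=(\theta/\vartheta)^{d_j}$ and $\langle V,V'\rangle_\omega=\sum_j\omega_jV_jV'_j$. Since $g\,\omega_{j^+}=\gamma\,\omega_j$,

$$\langle V,Bx\rangle_\omega=\sum_j\omega_jW_jx_j .\tag{2}$$

On a fluid path, $W_j\mu_j\ge0$ for every $j$, and $\langle W^+,f\rangle\le\rho\,\sigma(W)$. Therefore

$$\frac{d}{dt}\tfrac12\|V\|_\omega^2=\sum_j\omega_jW_j(f_j-\mu_j)\le(\rho\,\omega_{\max}-\omega_{\min})\,\sigma(W).$$

The last nonempty queue on a route has positive weight. By compactness, $\sigma(W)\ge c\|V\|_\omega$ on the orthant, for some $c>0$. Since $\omega_{\min}/\omega_{\max}\ge(\underline\theta/\bar\theta)^H$, Lemma 2 gives the lower bound.

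### C.2 A system with two variables per object

Fix $0<\alpha\le\frac14$, $K=\lceil4/\alpha\rceil$, $\kappa\ge1$, and $\eta>0$ with $\epsilon:=K\eta\le\frac1{100}$. Let

$$\mathcal P=\Big\{(a,b)\in\mathbb R_+^{2K}:\ \sum_k\max(a_k/K,\ b_k-1)\le1\Big\}.$$

This polytope contains the all-ones vector. Consider Lipschitz paths with

$$\dot y_k=\kappa(a_k-b_k),\qquad \dot p_k+\dot y_k=\alpha-b_k,\qquad (a,b)\in\arg\max_{\mathcal P}\sum_k(\eta p_ka_k+y_kb_k).\tag{3}$$

**Lemma 5.** *The paths (3) have a trap on $\{p,y\ge0\}$.*

*Proof.* Put

$$u_k=p_k+y_k,\qquad v_k=u_k-y_k/\kappa,\qquad z_k=\epsilon p_k+y_k .$$

Then $\dot u_k=\alpha-b_k$ and $\dot v_k=\alpha-a_k$. Always $b_k\le2$, and $b_k\ge1$ if $y_k>0$.

Say that $k$ *leads* if $z_k$ is the unique maximum. With $\pi_i=\max(a_i/K,b_i-1)$, the objective is at most $\sum_iy_i+\sum_i\pi_iz_i$, and its maximum is $\sum_iy_i+\max_i z_i$. So when $k$ leads:

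- $a_i=0$ and $b_i\le1$ for $i\ne k$;
- $a_k=K$ if $p_k>0$;
- $b_k=2$ if $y_k>0$.

Write $m=\max_ku_k$, $S=\sum_ku_k$, $\epsilon'=(1-1/\kappa)\epsilon$ and $\delta_k=\alpha\,12^{k-K}/(6K)$. Let $\mathcal T$ consist of the states that, after a cyclic relabeling, satisfy

$$1\le S\le2,\qquad y_1\ge\frac m2,\qquad \sum_{k\ne1}y_k\le\frac m{20},$$

$$v_K\ge\epsilon'v_2,\qquad v_k-v_{k+1}\ge\delta_kS\quad(2\le k<K).$$

This set is compact. It contains a multiple of the state with $u_1=y_1=1$ and with $y_k=0$, $u_k=1-k/(2K)$ for $k\ge2$. Follow a path from $\mathcal T$, and let $m,S$ denote their initial values.

*First phase.* Object 1 leads at time zero. Let $\tau$ be the first time it does not. Until then, $y_1$ rises and $p_1$ falls while $p_1>0$, and $p_1$ stays at zero once it gets there. Thus $y_1\ge\min(m/2,u_1)>0$ and $\dot u_1=\alpha-2$, which gives $\tau\le m$.

For $t\le\min(\tau,m/5)$ we have $z_1\ge m/10$, while $z_k\le2\epsilon m+m/20<m/10$ for $k\ne1$. Hence $\tau>m/5$.

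For $k\ne1$, the variable $y_k$ vanishes by time $m/20$, and $v_k$ grows at rate $\alpha$. Put $w=v_2(\tau)$, so that $0<w\le2m$. At time $\tau$,

$$z_1=z_2=\epsilon w>z_k\qquad(k\ge3).$$

Since $y_1\le\epsilon w<m/2$, we have $p_1=0$. Thus $u_1=y_1=\epsilon w$ and $v_1=\epsilon'w$. In particular,

$$v_K-v_1\ge(1-\epsilon')\alpha\tau>\alpha S/(6K).\tag{4}$$

*Second phase.* At time $\tau+t$, for small $t>0$,

$$z_1\le u_1\le\epsilon w-(1-\alpha)t<\epsilon w-2\epsilon t\le\epsilon u_2\le z_2 .$$

So object 2 takes the lead. While it leads and $p_2>0$, we have $\dot z_2>\epsilon\alpha\ge\dot z_k$ for $k\ne2$, and $\dot p_2\le\alpha-K$. It therefore keeps the lead until $p_2=0$. This takes a time $\tau'\in(0,w/15]$.

*Return.* Let $m',S'$ be the values at time $\tau+\tau'$. Then $13w/15\le y_2\le m'\le61w/60$ and $\sum_{k\ne2}y_k\le\epsilon w$. In the second phase every $v_k$ with $k\ne2$ grew by $\alpha\tau'$. So (4) and the earlier gaps among these objects persist, and $v_1>\epsilon'v_3$.

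The integral of $\sum_kb_k$ over both phases is at most $2\tau+m/20+3\tau'<3(\tau+\tau')$. Since $4\le K\alpha\le5$, we get $S<S'<11S$.

Relabel $2,\dots,K,1$ as $1,\dots,K$. All the homogeneous inequalities defining $\mathcal T$ now hold strictly. Finally, choose $s>1$ with $1<S'/s<2$. ∎

### C.3 The upper bound

The bound is trivial if $\eta_H>1/2000$. Otherwise put $\eta=\eta_H$, $\alpha=425\eta$ and $K=\lceil4/\alpha\rceil$. Then $\alpha\le\frac14$ and $K\eta\le\frac1{100}$.

**Routes.** Route each of $K$ objects on a complete $\Delta$-ary tree of queues, with leaves at level $0$ and the root at level $H$. Let $Z$ be the subspace of vectors that are constant on each level of each tree and have zero weights on levels $1,\dots,H-1$.

On one tree, such a vector equals some $X$ on the leaves and $\gamma^{H-l}Y$ on level $l\ge1$. Its *reduced weights* are the total leaf weight $\Delta^H(X-\gamma^HY)$ and the root weight $Y$.

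Every pair $x=(x_{\rm leaf},x_{\rm root})$ has a unique level-constant extension $\bar x$ with $B\bar x\in Z$. Indeed, with $\xi_l=(g\Delta)^{H-l}\bar x_l$, the condition reads

$$\xi_l-\xi_{l-1}=(g\gamma\Delta)^{H-l}Y\qquad(1\le l\le H).$$

Summing gives

$$Y=\frac{x_{\rm root}-(g\Delta)^Hx_{\rm leaf}}{\chi},\qquad \chi=\sum_{l=0}^{H-1}(g\gamma\Delta)^l .$$

The sequence $\xi_l$ is monotone, so $\bar x\ge0$ if $x\ge0$. The reduced weights of $B\bar x$ are $Nx$, where

$$N=\frac1\chi\begin{pmatrix}\chi\Delta^H+(g\gamma\Delta^2)^H&-(\gamma\Delta)^H\\-(g\Delta)^H&1\end{pmatrix},\qquad D:=\det N=\frac{\Delta^H}{\chi}>0 .$$

If $\gamma>g$, exchange the two coordinates. In either case we can then write

$$N=\begin{pmatrix}n_{11}&-n_{12}\\-n_{21}&n_{22}\end{pmatrix},\qquad n_{21}\ge n_{12}>0,\qquad \frac{n_{11}n_{22}}{n_{21}^2}=\eta_H .$$

**Rates and arrivals.** Associate the pair $x=(n_{22}a,\,n_{21}b)$ with $(a,b)$. Define $\mathcal S$ by two requirements.

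- For each leaf position, the $K$ pairs formed by the rates of that leaf and of the root correspond to a point of $\mathcal P$.
- Every intermediate rate lies in $[0,C]$. Here $C$ exceeds all coordinates of the extensions of pairs with $0\le a\le K$ and $0\le b\le2$.

On each tree, let $f$ extend the pair $\alpha(n_{22},n_{21})$. The reduced weights of $Bf$ are $(\alpha D,0)$. All its weights are thus nonnegative, which implies $Bf\ge0$. So $\lambda=\vartheta Bf$ is a valid vector of arrival rates. Its load is at most $\alpha$, since $\mathcal P$ contains the all-ones vector.

**Reduction to $Z$.** On a fluid path, let $\bar\mu$ extend, on each tree, the average leaf rate and the root rate of $\mu$. Then $B(f-\bar\mu)\in Z$. By (2), $B(\mu-\bar\mu)$ is $\omega$-orthogonal to $Z$. The $\omega$-distance $\nu$ from $V$ to $Z$ therefore satisfies

$$\frac{d}{dt}\tfrac12\nu^2=-\sum_j\omega_jW_j(\mu_j-\bar\mu_j).$$

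Replacing $\mu$ by $\bar\mu$ on one level, in all trees at once, gives a vector in $\mathcal S$. For the leaves, this follows from the convexity of $\mathcal P$. Since $\mu$ is a maximizer and $\omega$ is constant on each level, every level contributes a nonnegative amount to the sum. Hence $\nu$ is nonincreasing.

**Paths in $Z$.** On such a path, $B(\mu-\bar\mu)$ lies in $Z$ and is orthogonal to it, so $\mu=\bar\mu$. The reduced weights $(w_1,w_2)$ of each object satisfy

$$\dot w_1=D(\alpha-b)-n_{11}n_{22}(a-b),\qquad \dot w_2=n_{21}n_{22}(a-b).$$

Put $p=w_1/D$, $y=n_{11}w_2/(Dn_{21})$ and $\kappa=n_{11}n_{22}/D\ge1$. The object's contribution to $\langle W,\mu\rangle$ is

$$n_{22}w_1a+n_{21}w_2b=\frac{Dn_{21}^2}{n_{11}}\,(\eta pa+yb).$$

So these paths satisfy (3).

If $y_k<0$, then $b_k=0$ and $\dot y_k\ge0$. If $p_k<0$, then $a_k=0$ and $\dot p_k=\alpha+(\kappa-1)b_k>0$. The sum of the negative parts of $p$ and $y$ is therefore nonincreasing. The points of $Z$ with $p,y\ge0$ have nonnegative weights, and hence nonnegative counts.

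Lemma 5 and two applications of Lemma 4 now give a trap on the orthant. Lemma 3 gives instability at a load below $500\eta_H$. ∎

## Appendix D: Proof of Theorem 3

Fix $0<\alpha<\min(\rho_0/2,\,1/10)$ and put $\alpha'=\alpha/(\frac32-\alpha)$. Define

$$\beta_k=\alpha'(1+\alpha'/3)^{k-K+1},$$

where $K\ge3$ is large enough that $\beta_1\le\alpha'/2$. Objects are indexed modulo $K$. We first find a trap for an idealized system, and then realize that system as a limit of wireline networks.

### D.1 The idealized system

Object $k$ has nonnegative variables $x_{k1},\dots,x_{kr},y_k,z_k$. Write $x_k=\sum_\ell x_{k\ell}$ and $a_k=\sum_\ell a_{k\ell}$. Paths are Lipschitz and satisfy

$$\dot x_{k\ell}=\alpha/r-a_{k\ell},\qquad \dot y_k=a_k-b_k,\qquad \dot z_k=b_k-c_k,\tag{5}$$

with $a_{k\ell}\ge0$, $0\le b_k\le\frac32$ and $0\le c_k\le1$. They also obey three rules.

- **(R1)** If $y_k>0$, then $b_k=\frac32$ and $a_{k+1}=0$.
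- **(R2)** If $z_k>0$, then $c_k=1$ and $a_i=0$ for all $i\notin\{k,k+1\}$.
- **(R3)** If $x_{k\ell}>0$, then $K\sum_ia_{i\ell}+b_{k-1}+\sum_{i\notin\{k-1,k\}}c_i\ge1$.

**Lemma 6.** *For some $r\ge K$, these paths have a trap on the orthant.*

*Proof.* Let $\epsilon>0$ be small, and put $r=\lceil1/\epsilon\rceil$. Constants in $O(\epsilon)$ depend only on $\alpha$ and $K$. Let $\mathcal T_\star$ consist of the states that, after a cyclic relabeling, satisfy:

- $1\le x_1\le2$ and $x_1/10\le z_0\le x_1/2$;
- $rx_{0\ell}\le\epsilon$ for all $\ell$, $\ y_k\le\epsilon$ for all $k$, and $z_k\le\epsilon$ for $k\ne0$;
- $|rx_{k\ell}-x_k|\le1$ for all $k,\ell$;
- $|x_k-x_{k+1}|\le\beta_kx_1$ for $1\le k<K$.

This set is compact. It is nonempty because $\sum_{k=1}^{K-1}\beta_k\ge\frac32$. Follow a path from it, and put $m=x_1(0)$.

Before time $1/10$ we have $z_0>0$, so $a_i=0$ for $i\notin\{0,1\}$. For $t\le1/10$, equation (5) and nonnegativity give

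$$\int_0^t\sum_ia_{i\ell}\le\frac{4+2\alpha t}{r},\qquad \int_0^tb_0\le2\epsilon+\alpha t,\qquad \int_0^t\sum_{i\notin\{0,1\}}c_i\le2K\epsilon .$$

Integrating (R3) shows that each $x_{1\ell}$ hits zero by a time $t_0=O(\epsilon)$. For $t\ge t_0$ it follows that $x_1\le\alpha t$, and hence $y_1\ge m-\frac32t$.

Let $\tau$ be the first zero of $y_1$ after $t_0$. On $(t_0,\tau)$, the variable $z_1$ is positive and grows at rate $\frac12$. So (R1) and (R2) give $a_i=0$ for every $i\ne1$.

By time $O(\epsilon)$, all $y_i$ with $i\ne1$ and all $z_i$ with $i\notin\{0,1\}$ have vanished. From then on, (R3) gives $a_{1\ell}\ge1/K$ whenever $x_{1\ell}>0$. So $x_1$ reaches zero by time $O(\epsilon)$ and stays there. Consequently

$$\tau=\frac{m}{3/2-\alpha}+O(\epsilon).$$

The variable $z_0$ vanishes by time $m/2+O(\epsilon)<\tau$.

At time $\tau$, the variables $x_1$, all $y_i$, and all $z_i$ with $i\ne1$ are zero, while $z_1=\tau/2+O(\epsilon)$. For $i\notin\{0,1\}$, each $rx_{i\ell}$ has grown by exactly $\alpha\tau=\alpha'm+O(\epsilon)$. Also $rx_{0\ell}=\alpha'm+O(\epsilon)$. In particular,

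$$(1+\alpha'/2)\,m-O(\epsilon)\le x_2(\tau)\le(1+3\alpha'/2)\,m+O(\epsilon).$$

Decrease every label by one, and divide the state by an $s>1$ with $1<x_2(\tau)/s<2$. For small $\epsilon$, the first three groups of conditions hold strictly. The old gaps satisfy the fourth strictly because $\beta_k=(1+\alpha'/3)\beta_{k-1}$. Before division, the new last gap is $\alpha'm+O(\epsilon)<\beta_{K-1}x_2(\tau)$, so it does too. ∎

### D.2 The wireline network

For each object $k$ and each $\ell\le r$, create a *fast* link $(k,\ell)$ of capacity $\frac32$ and a *slow* link $(k,\ell)$ of capacity $1$. These shared links have disjoint endpoints. All other links are private to one object. Consecutive shared links on a route are joined by two private links through a new node. Reverse links may be added and carry no VIPs.

Let $L$ be a large integer. The route of object $k$ consists of $r$ branches and a trunk.

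**Branch $\ell$** starts with $L$ leaves, each with request rate $\alpha/(rL)$, that feed a *hub* queue. The hub transmits on fast link $(k-1,\ell)$. The branch then crosses the slow links $(i,\ell)$ for all $i\notin\{k-1,k\}$, and ends with a tail of $L$ private links. Its private links have capacity $2$.

**The trunk** starts at the *fast head*, the queue in which the $r$ tails merge. It crosses the fast links $(k,1),\dots,(k,r)$ and then $L$ private links, which lead to the *slow head*. From there it crosses the slow links $(k,1),\dots,(k,r)$ and reaches the source. Its private links have capacity $\frac32$ before the slow head and $1$ after it.

Each route is a tree with distinct nodes. The load is at most $\alpha(1+K/r)\le2\alpha<\rho_0$.

**Monotone quantities.** Consider a queue that uses a private link, or a trunk queue other than the two heads. Its inflow, and the outflow of the next queue, are at most the capacity of its own link. Therefore

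$$\dot W_j\le0\quad\text{whenever such a queue uses the full capacity of its link.}\tag{6}$$

In particular, $W_j^+$ is nonincreasing on private links.

Among the leaves of one hub, a larger count gets at least as much service as a smaller one. So the spread between the largest and smallest leaf counts is nonincreasing. If all these leaves have negative weights, none transmits, and their weights rise. Hence $|\max_jW_j|$, taken over these leaves, is also nonincreasing.

Apply Lemma 4 to the sum of all these quantities. It suffices to find a trap on the cone $E_0$ where leaf weights are zero and private links have nonpositive weights.

**Aggregates.** Let $x_{k\ell}$ be the total count at a hub and its leaves. On $E_0$, the hub count is $x_{k\ell}/(1+\gamma L)$. Let $y_k$ be the total count after the hubs, up to and including the fast head. Let $z_k$ be the total count after the fast head, up to and including the slow head.

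These aggregates satisfy (5), with $a,b,c$ the rates of the hubs and heads. Let $T$ be the time bound for $\mathcal T_\star$. Aggregates that start in $\mathcal T_\star$ stay below a constant $U$ on $[0,T]$, independently of $L$.

Put $\epsilon_L=\theta^{3K}U/L$. Let $\mathcal T_L\subset E_0$ consist of the states whose aggregates lie in $\mathcal T_\star$ and that satisfy:

1. a branch queue $h\ge1$ hops after its hub, and before its tail, has count at most $\theta^{h+1}U/L$;
2. every trunk queue other than the heads has weight at most $\epsilon_L$.

This set is compact. It is nonempty, since $y_k$ and $z_k$ can be placed entirely at the heads.

Both conditions persist on $[0,T]$. For the first, hub counts are at most $\theta U/L$, and a branch queue can grow only while its count is at most $\theta$ times its predecessor's. All branch weights on shared links are therefore at most $\epsilon_L$. A trunk queue with a larger weight gets its whole link, so (6) preserves the second condition.

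**The limit $L\to\infty$.** Take fluid paths in $E_0$ from $\mathcal T_L$. Along a subsequence, the aggregates converge uniformly and the rates on the shared links converge weakly. We show that the limit obeys (R1)–(R3).

Iterating $V_j=W_j+\gamma V_{j^+}$ bounds the count of every trunk queue that follows a head, up to the last link of that head's series, by

$$\epsilon_L/(1-\gamma)+\gamma^LU=o(1).$$

The branch queues in condition 1 also hold $o(1)$. In the limit, a branch therefore has the same rate $a_{k\ell}$ on all its shared links. Likewise, a trunk has rate $b_k$ on all its fast links and $c_k$ on all its slow links.

On the $L$ private links before a head, the count $h$ hops from the head is at most $\gamma^h$ times the head's count. So the fast head has weight at least $(1-\gamma)y_k/r-o(1)$, and the slow head has weight at least $(1-\gamma)z_k-o(1)$.

If $y_k>0$ in the limit, the fast head thus gets its whole link for large $L$. The trunk then saturates all its fast links in the limit, which forces $a_{k+1}=0$. This proves (R1). The same argument for the slow head proves (R2).

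If $x_{k\ell}>0$ in the limit, the hub count is $\Omega(1/L)$. If all weights from the hub to the end of its tail were nonpositive, that count would be at most $\gamma^LU=o(1/L)$. So some shared link of the branch has a positive weight and runs at full capacity. The total rate on the shared links of that branch is then at least $1$. Passing to the limit gives (R3).

**Conclusion.** Suppose no $\mathcal T_L$ is a trap with time bound $T$, and choose a violating path for each $L$. By Lemma 6, their limit meets $s\cdot\operatorname{int}\mathcal T_\star$ at some time $t$, with $s>1$. For large $L$, the aggregates of $V(t)/s$ lie in $\operatorname{int}\mathcal T_\star$, and division by $s$ makes conditions 1 and 2 strict. So $V(t)\in s\cdot\operatorname{int}\mathcal T_L$, a contradiction.

Hence some $\mathcal T_L$ is a trap on $E_0$. Lemmas 4 and 3 give instability at a load below $\rho_0$. ∎
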